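# Exact convergence rate of the Feynman–Kac iterations for investment and consumption in pairs trading markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Feynman–Kac (FK) iterations proposed by Albosaily and Pergamenshchikov for the investment/consumption problem with an Ornstein–Uhlenbeck spread. The utility is $x^\gamma$, $0<\gamma<1$, and the interest rate lies between zero and the mean-reversion speed. On small time intervals the error of the $n$-th iterate is known to be $O(n^{-\delta n})$ for every $\delta<1/2$. We assume that the gradients of the iterates stay bounded. This is necessary for their uniform convergence, and it holds up to an explicit horizon. We prove that the uniform error is then $\big((e\Lambda+o(1))/n\big)^{n/2}$, where $\Lambda>0$ is explicit and measures the effect of consumption on the optimal position. Thus the exponent $1/2$ cannot be improved. The approximate positions converge at the same rate, and the utility lost by the $n$-th strategy is $\big((e\Lambda+o(1))/n\big)^{n}$.

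**Keywords:** Feynman–Kac mapping, Picard iteration, exact convergence rate, Hamilton–Jacobi–Bellman equation, Ornstein–Uhlenbeck process, spread market.

## 1 Introduction

This paper concerns the computation of optimal investment and consumption on an interval $[0,T]$ when the risky asset is a mean-reverting spread. The pure investment problem was solved in [4]. To include consumption, Albosaily and Pergamenshchikov [1] (see also [2]) reduced the Hamilton–Jacobi–Bellman (HJB) equation to a fixed-point equation $h=\mathcal L_h$ for a Feynman–Kac (FK) mapping, following [3]. For small $T$ they bounded the error of the iterates $h_n=\mathcal L_{h_{n-1}}$ by $O(n^{-\delta n})$, for every $\delta<1/2$.

That bound comes from optimizing a contraction estimate, and it does not say how fast the scheme really is. We ask: what is the true rate, and which feature of the market determines it?

The closest result known to us is due to Hutzenthaler, Kruse and Nguyen [5]. For backward stochastic differential equations with Lipschitz drivers they bound the Picard error by $C^n/\sqrt{n!}$. They also give a lower bound of this form, with another constant, for a linear equation with constant coefficients whose iterates can be written down. Their example shows that the general bound is sharp, but it does not give the rate for a prescribed nonlinear equation.

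In another direction, Kabanov and Kozhevnikov [6] linearized the HJB equation of [1] and solved it explicitly, as Wachter [10] had done for a related complete market. The iterates are not linearized by their substitution, so their formula leaves our question open. It does make the model a useful test case for the fixed-point method.

We answer the question whenever the gradients of the iterates are bounded. In the supremum norm,
$$
\lim_{n\to\infty}\sqrt n\,\|h-h_n\|^{1/n}=\sqrt{e\Lambda},
\qquad
\Lambda=\sigma^2\int_0^T\sup_s|\check\beta(s,t)-\beta^0(s,t)|^2\,dt .
$$
Here $\sigma$ is the volatility, and $\check\beta$ and $\beta^0$ are the optimal positions per unit of wealth with and without consumption. Under the same condition we find the exact rates for the approximate positions and for the utility loss.

The difficulty is the lower bound. The error recursion does not preserve signs, and its nonlinear terms could in principle cancel the leading part of the error. We study the entire function $\sum_n\lambda^n(h-h_n)$. The form of the consumption term turns its equation, on the line $\operatorname{Re}\lambda=1/2$, into a heat equation with a nonnegative potential and an oscillating source. We show that the source acts, to leading order, like a nonzero constant terminal condition. This excludes cancellation.

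Several of our tools are borrowed. The exponentially weighted norms are those of [1, 3]. For linear iterations, describing superlinear convergence by the order and type of an entire function is classical; see [9]. Replacing a gradient drift by a potential is the usual ground state transformation. Truncating a formal series by Cauchy estimates on shrinking domains is a standard device of averaging theory; see [8].

Sections 2–4 present the market, the parameters and the HJB equation. Section 5 states the results. Section 6 gives preliminary bounds for the iterations, and Section 7 treats the generating function. The theorems are proved in Section 8. Three auxiliary proofs are deferred to the Appendix.

## 2 Market model

We use the model of [1]. Let $W$ be a standard Wiener process. The bond has interest rate $r$, and the spread satisfies
$$
dS_t=-\kappa S_t\,dt+\sigma\,dW_t .
$$
Throughout the paper $\kappa>0$, $\sigma>0$ and $0\le r\le\kappa$. We put $\kappa_1=\kappa+r$.

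A strategy $\upsilon=(\alpha_t,c_t)$ is a progressively measurable pair consisting of a position in the spread and a nonnegative consumption rate. It is admissible if the wealth equation
$$
dX_t=(rX_t-\kappa_1\alpha_tS_t-c_t)\,dt+\sigma\alpha_t\,dW_t
$$
has a nonnegative solution. Fix $0<\gamma<1$ and $\varpi>0$. Given $(X_t,S_t)=(x,s)$ with $x>0$, the investor maximizes
$$
J(x,s,t,\upsilon)=\mathbf E\Big(\int_t^Tc_u^\gamma\,du+\varpi X_T^\gamma\Big).
$$

## 3 Main parameters

Set
$$
\gamma_1=\frac{\sigma^2}{1-\gamma},\qquad
\gamma_2=\frac{\gamma\kappa_1}{1-\gamma}+\kappa,\qquad
\gamma_3=\frac{\gamma\kappa_1^2}{(1-\gamma)\sigma^2},\qquad
\varpi_1=\varpi^{-1/(1-\gamma)} .
$$
Let $g$ solve
$$
g'-2\gamma_2g+\gamma_1g^2+\gamma_3=0,\qquad g(T)=0 .
$$
We have $\gamma_2^2-\gamma_1\gamma_3=(\kappa^2-\gamma r^2)/(1-\gamma)>0$. So, as $t$ decreases from $T$, the function $g$ increases towards the smaller root of the quadratic. In particular $g$ is real analytic near $[0,T]$, it is positive on $[0,T)$, and $g_1:=\gamma_1g-\gamma_2<0$.

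Let $\check W$ be a Wiener process, and define $\eta^{s,t}$ by
$$
d\eta_u^{s,t}=g_1(u)\eta_u^{s,t}\,du+\sigma\,d\check W_u,\qquad \eta_t^{s,t}=s .
$$
Then $\eta_u^{s,t}$ is Gaussian with mean $s\mu(u,t)$ and variance $\sigma_1^2(u,t)$, where
$$
\mu(u,t)=\exp\int_t^ug_1(v)\,dv,\qquad \sigma_1^2(u,t)=\sigma^2\int_t^u\mu^2(u,v)\,dv .
$$
For a function $f(s,t)$ such that $f$ and $f_s$ are bounded and continuous, the FK mapping is
$$
\mathcal L_f(s,t)=\int_t^T\mathbf E\,\Psi_f(\eta_u^{s,t},u)\,du ,
$$
where
$$
\Psi_f=\frac{\gamma_1}2f_s^2+\frac{\sigma^2g}2+r\gamma+(1-\gamma)\varpi_1G(s,t,f),
\qquad
G(s,t,v)=\exp\Big\{-\frac{s^2g(t)/2+v}{1-\gamma}\Big\}.
$$
The scheme of [1] is
$$
h_0=0,\qquad h_n=\mathcal L_{h_{n-1}} .
$$
Write $\|\cdot\|$ for the supremum norm on $\mathbb R\times[0,T]$. Our only further assumption is
$$
\sup_{n\ge0}\|\partial_sh_n\|<\infty. \tag{B}
$$

**Proposition 3.1.** *Condition (B) holds if $\varpi_1T\le\pi/16$.*

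**Remark 3.1.** Condition (B) is necessary for the uniform convergence of $\partial_sh_n$. It holds whenever the iterates remain in the set $\mathcal X$ of [1]. We do not use the horizon $T_0$ of [1], and we do not determine all the parameters for which (B) holds.

## 4 Hamilton–Jacobi–Bellman equation

The HJB equation of the problem is
$$
z_t+\frac{(\sigma^2z_{xs}-\kappa_1sz_x)^2}{2\sigma^2|z_{xx}|}+\frac{\sigma^2}2z_{ss}+rxz_x-\kappa sz_s+(1-\gamma)\Big(\frac{z_x}\gamma\Big)^{\frac\gamma{\gamma-1}}=0, \tag{4.1}
$$
with $z(x,s,T)=\varpi x^\gamma$. As in [1], the substitution
$$
z(x,s,t)=\varpi x^\gamma\exp\{s^2g(t)/2+h(s,t)\} \tag{4.2}
$$
reduces it to
$$
h_t+\frac{\sigma^2}2h_{ss}+sg_1h_s+\Psi_h=0,\qquad h(s,T)=0. \tag{4.3}
$$
Put $\mathbf a(t)=(1-\gamma)^{-1}\int_t^T(\sigma^2g(u)/2+r\gamma)\,du$. In our notation the explicit solution of [6] is
$$
\frac{h(s,t)}{1-\gamma}=\mathbf a(t)+\ln\Big(1+\varpi_1\int_t^Te^{-\mathbf a(u)}\,\mathbf E\,G(\eta_u^{s,t},u,0)\,du\Big). \tag{4.4}
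$$
We check in Section 6 that this function solves (4.3) and that $h=\mathcal L_h$. By [6], for every $T$ the function (4.2) is the value function. The optimal strategy is $\alpha_t=\check\beta(S_t,t)X_t$, $c_t=\check G(S_t,t)X_t$, where
$$
\check\beta=\beta^0+\frac{h_s}{1-\gamma},\qquad
\beta^0=\frac{(g(t)-\kappa_1/\sigma^2)\,s}{1-\gamma},\qquad
\check G=\varpi_1G(s,t,h).
$$
The function $\beta^0$ is the optimal position in the pure investment problem. Replacing $h$ by $h_n$ in these formulas defines $\check\beta_n$, $\check G_n$ and an admissible strategy $\upsilon_n$.

The rate will be expressed through
$$
\Lambda(t)=\sigma^2\int_t^T\sup_{s\in\mathbb R}|\check\beta(s,u)-\beta^0(s,u)|^2\,du
=\frac{\sigma^2}{(1-\gamma)^2}\int_t^T\sup_{s\in\mathbb R}h_s^2(s,u)\,du .
$$
By Proposition 6.1 below, $0<\Lambda(t)<\infty$ for $t<T$.

## 5 Main results

We begin with the approximation of the HJB solution.

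**Theorem 5.1.** *Assume (B). Then there is a constant $C$ such that, for all $n\ge1$,*
$$
\|h-h_n\|+\|\partial_s(h-h_n)\|\le e^{C\sqrt n}\Big(\frac{e\Lambda(0)}n\Big)^{n/2}. \tag{5.1}
$$
*Moreover,*
$$
\lim_{n\to\infty}\sqrt n\,\|h-h_n\|^{1/n}=\sqrt{e\Lambda(0)}, \tag{5.2}
$$
*and for every $s\in\mathbb R$ and $0\le t<T$,*
$$
\limsup_{n\to\infty}\sqrt n\,|h(s,t)-h_n(s,t)|^{1/n}=\sqrt{e\Lambda(t)}. \tag{5.3}
$$

**Remark 5.1.** For no parameters of the model in Section 2 is the left side of (5.1) of order $O(n^{-\delta n})$ with $\delta>1/2$. Such a bound would imply (B) and then contradict (5.2).

Next we turn to the strategies.

**Theorem 5.2.** *Assume (B). Then*
$$
\lim_{n\to\infty}\sqrt n\,\|\check\beta-\check\beta_n\|^{1/n}=\sqrt{e\Lambda(0)},
$$
*and for every $s\in\mathbb R$ and $0\le t<T$,*
$$
\limsup_{n\to\infty}\sqrt n\,|\check G(s,t)-\check G_n(s,t)|^{1/n}=\sqrt{e\Lambda(t)} .
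$$

**Theorem 5.3.** *Assume (B). Then for every $x>0$, $s\in\mathbb R$ and $0\le t<T$,*
$$
\lim_{n\to\infty}n\,\big(z(x,s,t)-J(x,s,t,\upsilon_n)\big)^{1/n}=e\Lambda(t).
$$

**Remark 5.2.** The rates do not depend on the current spread $s$. They are determined by the spread levels at which consumption changes the position most, however unlikely the process is to visit these levels.

## 6 Properties of the Feynman–Kac iterations

From now on (B) is assumed. The letter $C$ denotes positive constants that depend only on the model, on $T$ and on the supremum in (B).

We first remove the drift. Put $m(t)=\mu(T,t)$ and
$$
y=\frac{s\,m(t)}\sigma,\qquad \tau=\int_t^Tm^2(u)\,du\in[0,\bar\tau],
$$
where $\bar\tau$ corresponds to $t=0$. Since $d(m\eta/\sigma)=m\,d\check W$, the process $\eta$ becomes a Brownian motion in these variables. Let $P_\theta$ be the Brownian semigroup, and set
$$
\mathcal H=\partial_\tau-\tfrac12\partial_y^2,\qquad
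I[f](\cdot,\tau)=\int_0^\tau P_{\tau-\theta}f(\cdot,\theta)\,d\theta .
$$
Identifying functions of $(s,t)$ with functions of $(y,\tau)$, we have
$$
\partial_t+\frac{\sigma^2}2\partial_s^2+sg_1\partial_s=-m^2\mathcal H,
\qquad
\int_t^T\mathbf E\,(m^2f)(\eta_u^{s,t},u)\,du=I[f]. \tag{6.1}
$$
Let $a(\tau)=\mathbf a(t)$ and
$$
w=\frac h{1-\gamma}-a,\qquad w_n=\frac{h_n}{1-\gamma}-a,\qquad q(y,\tau)=q_0(\tau)e^{-q_1(\tau)y^2},
$$
where $q_0=\varpi_1e^{-a}/m^2$ and $q_1=\gamma_1g/(2m^2)$. The functions $a,q_0,q_1$ are real analytic near $[0,\bar\tau]$, and
$$
a(0)=0,\quad a'(0)=\frac{r\gamma}{1-\gamma},\quad q_0>0,\quad q_0(0)=\varpi_1,\quad \frac\tau C\le q_1(\tau)\le C\tau. \tag{6.2}
$$
The last bound uses $q_1'(0)=\gamma_1\gamma_3/2>0$.

By (6.1), the scheme becomes
$$
w_0=-a,\qquad w_{n+1}=I\big[\tfrac12(\partial_yw_n)^2+qe^{-w_n}\big], \tag{6.3}
$$
and (4.4) becomes $w=\ln(1+I[q])$. Put
$$
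b=w_y,\qquad k=qe^{-w}.
$$
From $\mathcal He^w=q$ we get
$$
\mathcal Hw=\tfrac12b^2+k,\qquad w=I\big[\tfrac12b^2+k\big]. \tag{6.4}
$$
These identities are (4.3) and $h=\mathcal L_h$. Differentiation under $I$ shows that $w$ and each $w_n$ have bounded continuous $y$-derivatives of all orders and a bounded continuous $\tau$-derivative. Also
$$
\Lambda(t)=\ell(\tau):=\int_0^\tau\sup_yb^2(y,\theta)\,d\theta .
$$

**Proposition 6.1.** *We have $|b(y,\tau)|\le C(1+|y|)^{-3}$. If $\tau y^2\le9$, then $|b(y,\tau)|\ge|y|\tau^2/C$.*

Let $\Delta_n=w-w_n=(h-h_n)/(1-\gamma)$. Subtracting (6.3) from (6.4) gives
$$
\mathcal H\Delta_{n+1}=\tfrac12(b+\partial_yw_n)\,\partial_y\Delta_n+k(1-e^{\Delta_n})=\mathcal K\Delta_n+R_n, \tag{6.5}
$$
where
$$
\mathcal Kv=bv_y-kv,\qquad R_n=-\tfrac12(\partial_y\Delta_n)^2-k(e^{\Delta_n}-1-\Delta_n).
$$
All the $\Delta_n$ vanish at $\tau=0$, and $\mathcal H\Delta_0=\frac12b^2+k+a'$.

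We write $\|f(\tau)\|_0=\sup_y|f(y,\tau)|$ and $\|f(\tau)\|_1=\|f(\tau)\|_0+\|f_y(\tau)\|_0$. If $\tau$ is omitted, the supremum over $[0,\bar\tau]$ is also taken.

**Proposition 6.2.** *For $n\ge1$ and $\rho\ge1$,*
$$
\|\Delta_n\|_1^2+\|R_n\|_0\le(C/n)^n,
\qquad
\sum_{j\ge0}\rho^{j+1}\|R_j(\tau)\|_0\le C\rho e^{C\rho\tau}.
$$

**Proof.** We have $w_n\ge0$ for $n\ge1$. So (B) and (6.3) show that $\|w_n\|_1$ is bounded. Hence $|\mathcal H\Delta_{n+1}|\le C\|\Delta_n(\tau)\|_1$ and $|R_n|\le C\|\Delta_n(\tau)\|_1^2$. Since $\|P_\theta f\|_1\le C\theta^{-1/2}\|f\|_0$ for $\theta\le\bar\tau$,
$$
\|\Delta_{n+1}(\tau)\|_1\le C\int_0^\tau\frac{\|\Delta_n(\theta)\|_1}{\sqrt{\tau-\theta}}\,d\theta .
$$
By induction, $\|\Delta_n(\tau)\|_1\le Ce^{\varkappa\tau}(C/\sqrt\varkappa)^n$ for every $\varkappa>0$. Take $\varkappa=n$ for the first assertion and $\varkappa=2C^2\rho$ for the second. $\square$

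Near maturity we need a finer bound, valid in the complex domain
$$
\Sigma=\{(y,\tau)\in\mathbb C^2:\ |\operatorname{Im}y|<2,\ 0<|\tau|<\tau_*,\ |\arg\tau|<\pi/4\}.
$$

**Proposition 6.3.** *If $\tau_*>0$ is small enough, then $w$, $k$ and all the $R_n$ extend holomorphically to $\Sigma$, and $k$ has no zeros there. On $\Sigma$ we have $|w|+|b|\le C|\tau|$ and, for $\rho\ge1$,*
$$
\sum_{n\ge0}\rho^{n+1}|R_n|\le C\rho|\tau|^2\exp\big\{C\sqrt\rho\,|\tau|+C\rho|\tau|^3\big\}.
$$
*For each $\rho$ the series converges uniformly on $\Sigma$.*

Propositions 6.1 and 6.3 are proved in the Appendix.

## 7 Properties of the generating function

For $\lambda\in\mathbb C$ we write $\rho=|\lambda|$ and set
$$
\Phi=\sum_{n\ge0}\lambda^n\Delta_n,\qquad
F=\tfrac12b^2+k+a'+\sum_{n\ge0}\lambda^{n+1}R_n,\qquad
\mathcal M=\mathcal H-\lambda\mathcal K .
$$
By Proposition 6.2 both series are entire in $\lambda$, and
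$$
|F|\le C\rho e^{C\rho\tau}\qquad(\rho\ge1). \tag{7.1}
$$

The basic identity is
$$
\Big(\mathcal H-\frac{\lambda(1-\lambda)}2b^2\Big)(e^{\lambda w}v)=e^{\lambda w}\mathcal Mv. \tag{7.2}
$$
To see it, write
$$
e^{-\lambda w}\mathcal H(e^{\lambda w}v)=\mathcal Hv-\lambda bv_y+\big(\lambda\mathcal Hw-\tfrac12\lambda^2b^2\big)v
$$
and use (6.4). It matters here that the same function $k$ occurs in (6.4) and in $\mathcal K$. On the line $\operatorname{Re}\lambda=1/2$ we have $\lambda(1-\lambda)=\rho^2$, so the potential in (7.2) is real and nonnegative.

Given $(y,\tau)$, let $\xi_\theta=y+B_{\tau-\theta}$ for $0\le\theta\le\tau$, where $B$ is a Brownian motion. Put
$$
\mathcal E_\theta=\exp\Big\{\frac{\lambda(1-\lambda)}2\int_\theta^\tau b^2(\xi_v,v)\,dv\Big\},
\qquad
I_\lambda[f](y,\tau)=\mathbf E\int_0^\tau\mathcal E_\theta\,f(\xi_\theta,\theta)\,d\theta .
$$
If $u\in C^{2,1}$ and its derivatives grow at most exponentially in $y$, Itô's formula gives
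$$
u=\mathbf E\,\mathcal E_0u(\xi_0,0)+I_\lambda\Big[\mathcal Hu-\frac{\lambda(1-\lambda)}2b^2u\Big]. \tag{7.3}
$$
Since $|\lambda(1-\lambda)|\le\rho^2+\rho$, for $\rho\ge1$ we also have
$$
\big|I_\lambda[e^{\lambda w}f](y,\tau)\big|\le e^{C\rho}\int_0^\tau e^{\rho^2(\ell(\tau)-\ell(\theta))/2}\,\mathbf E|f(\xi_\theta,\theta)|\,d\theta. \tag{7.4}
$$

**Proposition 7.1.** *For all $\lambda\in\mathbb C$ and $n\ge0$,*
$$
e^{\lambda w}\Phi=I_\lambda[e^{\lambda w}F], \tag{7.5}
$$
$$
e^{\lambda w}\sum_{j>n}\lambda^j\Delta_j=I_\lambda\Big[e^{\lambda w}\Big(\lambda^{n+1}\mathcal K\Delta_n+\sum_{j\ge n}\lambda^{j+1}R_j\Big)\Big]. \tag{7.6}
$$
*Moreover, for all $\rho\ge1$ and $0\le\tau\le\bar\tau$,*
$$
\|\Delta_n(\tau)\|_1\le\rho^{-n}\exp\{\rho^2\ell(\tau)/2+C\rho\}. \tag{7.7}
$$

**Proof.** By (6.5),
$$
\mathcal M\sum_{j\le n}\lambda^j\Delta_j=F-\lambda^{n+1}\mathcal K\Delta_n-\sum_{j\ge n}\lambda^{j+1}R_j .
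$$
Apply (7.2) and (7.3) to this partial sum, which vanishes at $\tau=0$. Letting $n\to\infty$ and using Proposition 6.2 gives (7.5). Subtracting the formula for finite $n$ gives (7.6).

The same passage to the limit shows that $u=e^{\lambda w}\Phi$ satisfies
$$
u=I\big[\tfrac12\lambda(1-\lambda)b^2u+e^{\lambda w}F\big].
$$
By (7.1), (7.4) and (7.5), $\|u(\tau)\|_0\le\exp\{\rho^2\ell(\tau)/2+C\rho\}$. The last equation gives the same bound, with a larger $C$, for $\|u(\tau)\|_1$ and hence for $\|\Phi(\tau)\|_1$. Cauchy's inequality on the circle $|\lambda|=\rho$ yields (7.7). $\square$

In the rest of this section $\operatorname{Re}\lambda=1/2$. Then $I_\lambda$ is a positive operator and $1\le|e^{\lambda w}|\le C$. Define
$$
U(y,\tau)=\mathbf E\exp\Big\{\frac{\rho^2}2\int_0^\tau b^2(\xi_\theta,\theta)\,d\theta\Big\}\ge1 .
$$
For a bounded function $\varepsilon$ of time alone, the Markov property gives
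$$
I_\lambda[\varepsilon U]=U\int_0^\tau\varepsilon(\theta)\,d\theta. \tag{7.8}
$$

**Proposition 7.2.** *For all $y\in\mathbb R$ and $0<\tau\le\bar\tau$,*
$$
\ln U(y,\tau)\ge\frac{\rho^2\tau^4}C-C\Big(\frac1{\tau^2}+\frac{y^2}\tau\Big),
\qquad
\lim_{\rho\to\infty}\frac{\ln U(y,\tau)}{\rho^2}=\frac{\ell(\tau)}2 .
$$

**Proof.** Put $Q=\int_0^\tau b^2(\xi_\theta,\theta)\,d\theta$. Consider the independent events
$$
\big\{|\sqrt\tau\,\xi_{\tau/2}-2|\le\tfrac12\big\}
\quad\text{and}\quad
\Big\{\sqrt\tau\sup_{\theta\le\tau/2}|\xi_\theta-\xi_{\tau/2}|\le\tfrac12\Big\}.
$$
The Gaussian density shows that the first has probability at least $C^{-1}\exp\{-2y^2/\tau-13/\tau^2\}$. The second has probability at least $1/C$, because $\tau\le\bar\tau$. On their intersection $1\le\sqrt\tau\,\xi_\theta\le3$ for $\theta\le\tau/2$, so Proposition 6.1 gives $Q\ge\tau^4/C$. This proves the inequality.

Since $Q$ is bounded, $2\rho^{-2}\ln U\to\operatorname{ess\,sup}Q$. Clearly $Q\le\ell(\tau)$. Wiener measure has full support and $b$ is bounded and continuous. Therefore
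$$
\operatorname{ess\,sup}Q\ge\int_0^\tau b^2(\phi(\theta),\theta)\,d\theta
$$
for every continuous $\phi$ with $\phi(\tau)=y$. Every measurable $\phi$ is an almost everywhere limit of such functions, so the inequality holds for measurable $\phi$ too. Enumerate the rationals, and let $\phi(\theta)$ be the first one at which $b^2(\cdot,\theta)$ is within $\epsilon$ of its supremum. Letting $\epsilon\to0$ gives $\operatorname{ess\,sup}Q=\ell(\tau)$. $\square$

At $\tau=0$ we have $F=k_*k$, where
$$
k_*=1+\frac{r\gamma}{(1-\gamma)\varpi_1}\ge1 .
$$
We shall show that $\widetilde F=F-k_*k$ makes a negligible contribution to (7.5). Taking absolute values at once would lose the oscillation of $e^{\lambda w}$. So we first remove most of $\widetilde F$ near $\tau=0$ by solving $\mathcal Mv=\widetilde F$ approximately.

Let $A\ge1$ be a parameter, and set
$$
\tau_0=\rho^{-3/4},\qquad\tau_1=A\rho^{-1/3},\qquad L=A^2\rho^{1/6}.
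$$
Constants written $C_A$ may depend on $A$. The other constants do not.

**Proposition 7.3.** *There is a constant $C_0$ with the following property. For every $A\ge1$ and all sufficiently large $\rho$, there is a smooth function $\tilde v$ supported in*
$$
\mathcal R=\{|y|\le4L,\ \tau_0\le\tau\le2\tau_1\}
$$
*such that $f=\widetilde F-\mathcal M\tilde v$ satisfies*

1. *$|f|\le C_A\rho^{-5/12}$ for $|y|\le3L$ and $\tau\le2\tau_0$;*
2. *$|f|\le\rho^{-2}$ for $|y|\le3L$ and $2\tau_0\le\tau\le\tau_1$;*
3. *$|f|\le\rho^2e^{C_0\rho\tau}$ on $\mathbb R\times[0,\bar\tau]$.*

**Proof.** Write
$$
\mathcal M=\lambda k(1-\mathcal T),\qquad \mathcal Tv=\frac{\lambda bv_y-\mathcal Hv}{\lambda k}.
$$
Put $N=\lceil\rho^{1/5}\rceil$ and define on $\Sigma$ the holomorphic functions
$$
v_0=\frac{\widetilde F}{\lambda k},\qquad v=\sum_{j=0}^{N-1}\mathcal T^jv_0 .
$$
Then $\widetilde F-\mathcal Mv=\lambda k\,\mathcal T^Nv_0$.

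Fix $(y,\tau)\in\mathcal R$. For $0\le j\le N$, let $\Pi_j$ be the closed bidisc centred at $(y,\tau)$ with radii $1-\frac j{2N}$ and $(1-\frac j{2N})\frac\tau2$. For large $\rho$ we have $\Pi_0\subset\Sigma$, and every $(y',\tau')\in\Pi_0$ satisfies
$$
|\tau'||y'|^2+\rho|\tau'|^3\le C_A .
$$
Recall that $k=q_0\exp(-q_1y^2-w)$. By (6.2) and Proposition 6.3, on $\Pi_0$,
$$
C_A^{-1}\le|k|\le C_A,\qquad |k-\varpi_1|\le C_A\rho^{1/3}\tau,\qquad |b|\le C\tau .
$$
Furthermore,
$$
\widetilde F=\tfrac12b^2+\big(a'-a'(0)\big)+a'(0)\Big(1-\frac k{\varpi_1}\Big)+\sum_{n\ge0}\lambda^{n+1}R_n .
$$
So Proposition 6.3 gives
$$
\sup_{\Pi_0}|\widetilde F|\le C_AH(\tau),\qquad H(\tau)=(\rho^{1/3}\tau+\rho\tau^2)\,e^{C\sqrt\rho\,\tau}. \tag{7.9}
$$
This derivation did not use $\tau\ge\tau_0$, so (7.9) also holds for $0<\tau<\tau_0$.

By Cauchy's inequalities, for $0\le j<N$,
$$
\sup_{\Pi_{j+1}}|\mathcal T^{j+1}v_0|\le C_A\Big(N\tau+\frac N{\rho\tau}+\frac{N^2}\rho\Big)\sup_{\Pi_j}|\mathcal T^jv_0| .
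$$
On $\mathcal R$ the three terms in the bracket are $O(\rho^{-2/15})$, $O(\rho^{-1/20})$ and $O(\rho^{-3/5})$. Hence the whole factor is at most $1/2$ for large $\rho$. It follows that on $\mathcal R$
$$
|v|+|v_y|\le\frac{C_AH(\tau)}\rho,
\qquad
|\widetilde F-\mathcal Mv|\le C_A2^{-N}H(\tau)\le\rho^{-2}. \tag{7.10}
$$
The last inequality holds because $\sqrt\rho\,\tau\le2A\rho^{1/6}$, whereas $N\ge\rho^{1/5}$.

Take smooth functions $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1=1$ on $[-3,3]$ and $\chi_1=0$ outside $(-4,4)$. Let $\chi_2=0$ on $(-\infty,1]$ and $\chi_2=1$ on $[2,\infty)$. Set
$$
\chi=\chi_1(y/L)\,\chi_2(\tau/\tau_0)\,\big(1-\chi_2(\tau/\tau_1)\big),\qquad \tilde v=\chi v .
$$
Then
$$
f=(1-\chi)\widetilde F+\chi(\widetilde F-\mathcal Mv)-(\mathcal H\chi-\lambda b\chi_y)\,v+\chi_yv_y .
$$
Since $|\mathcal H\chi-\lambda b\chi_y|+|\chi_y|\le C\rho$, the bounds (7.9) and (7.10) give
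$$
|f|\le C_AH(\tau)\qquad\text{for }|y|\le4L,\ \tau\le2\tau_1 .
$$
Assertion 1 follows, since $H(\tau)\le C\rho^{-5/12}$ for $\tau\le2\tau_0$. Assertion 3 follows on $\mathcal R$, since $H(\tau)\le C_A\rho^{1/3}e^{C\rho\tau}$ there. Outside $\mathcal R$ it follows from (7.1). In the region of assertion 2 we have $\chi=1$, and (7.10) applies. $\square$

The next proposition excludes cancellation.

**Proposition 7.4.** *Fix $y\in\mathbb R$ and $0<\tau\le\bar\tau$. As $\lambda\to\infty$ along the line $\operatorname{Re}\lambda=1/2$,*
$$
\lambda e^{\lambda w}\Phi=-\big(k_*+O(\rho^{-1/6})\big)\,U
$$
*at the point $(y,\tau)$. In particular,*
$$
\ln|\Phi(y,\tau)|=\rho^2\ell(\tau)/2+o(\rho^2). \tag{7.11}
$$

**Proof.** We have $\mathcal M1=\lambda k$. So (7.2) and (7.3), applied to the functions $1$ and $\tilde v$, give
$$
e^{\lambda w}=U+\lambda I_\lambda[e^{\lambda w}k],
\qquad
e^{\lambda w}\tilde v=I_\lambda[e^{\lambda w}(\widetilde F-f)] .
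$$
Combining these with (7.5), we obtain
$$
\lambda e^{\lambda w}\Phi=-k_*U+e^{\lambda w}(k_*+\lambda\tilde v)+\lambda I_\lambda[e^{\lambda w}f]. \tag{7.12}
$$

We now bound $I_\lambda[|f|]$ on $\mathbb R\times[0,\bar\tau]$ by means of a barrier. By Proposition 6.1, $\rho^2b^2\le C\rho^2L^{-6}\le C\rho$ for $|y|\ge L$. Hence there is $C_1\ge\max(C_0,1)$, independent of $A$, such that
$$
C_1\rho-\tfrac12\rho-\tfrac12\rho^2b^2\ge1\qquad\text{for }|y|\ge L .
$$
Set
$$
\Theta=2\rho^2\cosh(\sqrt\rho\,y)\exp\{C_1\rho\tau-3\sqrt\rho\,L\},
$$
$$
\Theta_1=\big(\mathcal H-\tfrac12\rho^2b^2\big)\Theta=\big(C_1\rho-\tfrac12\rho-\tfrac12\rho^2b^2\big)\Theta .
$$
By (7.3), $I_\lambda[\Theta_1]\le\Theta$.

For $|y|\ge3L$ we have $\Theta_1\ge\Theta\ge\rho^2e^{C_1\rho\tau}\ge|f|$. For $L\le|y|\le3L$ we have $\Theta_1\ge0$. For $|y|\le L$ we have $\Theta_1\ge-C\rho^2\Theta$. Since $\sqrt\rho\,L=A^2\rho^{2/3}$, it follows that
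$$
-\Theta_1\le C\rho^4\exp\{C_1\rho\tau-2A^2\rho^{2/3}\}\qquad\text{for }|y|\le3L. \tag{7.13}
$$

Next we choose $A$. If $|y|\le3L$ and $\tau\ge\tau_1$, then
$$
\frac1{\tau^2}\le\frac{\rho^2\tau^4}{A^6},\qquad
\frac{y^2}\tau\le\frac{9\rho^2\tau^4}A,\qquad
\rho^2\tau^4\ge A^3\rho\tau .
$$
By Proposition 7.2 we can therefore fix $A\ge C_1$ so large that
$$
U\ge e^{(C_1+1)\rho\tau}\qquad\text{for }|y|\le3L,\ \tau\ge\tau_1. \tag{7.14}
$$

We claim that for large $\rho$, on all of $\mathbb R\times[0,\bar\tau]$,
$$
|f|-\Theta_1\le\varepsilon(\tau)U,
\qquad
\varepsilon(\tau)=C_A\rho^{-5/12}\mathbf 1_{\{\tau\le2\tau_0\}}+2\rho^{-2}.
$$
There are three cases.

- If $|y|\ge3L$, the left side is nonpositive.
- If $|y|\le3L$ and $\tau\le\tau_1$, then $C_1\rho\tau\le A^2\rho^{2/3}$, so (7.13) gives $-\Theta_1\le\rho^{-2}$. We conclude by assertions 1 and 2 of Proposition 7.3 and $U\ge1$.
- If $|y|\le3L$ and $\tau\ge\tau_1$, the left side is at most $C\rho^4e^{C_1\rho\tau}$. This is at most $\rho^{-2}U$ by (7.14), because $\rho\tau\ge\rho^{2/3}$.

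Apply the positive operator $I_\lambda$ and use (7.8). This gives
$$
I_\lambda[|f|]\le\Theta+C_A\rho^{-7/6}U .
$$
At the fixed point $(y,\tau)$ we have $\tilde v=0$ for large $\rho$ and $\Theta=e^{O(\rho)}$. On the other hand, $\ln U\sim\rho^2\ell(\tau)/2$ with $\ell(\tau)>0$. Both assertions now follow from (7.12). $\square$

The growth (7.11) forces infinitely many coefficients of $\Phi$ to be large. Formula (7.6) turns it into a lower bound for every large $n$.

**Proposition 7.5.** *Fix $y\in\mathbb R$ and $0<\tau\le\bar\tau$, and put $\delta_n=I[|\mathcal K\Delta_n|](y,\tau)$. Then*
$$
\liminf_{n\to\infty}\sqrt n\,\delta_n^{1/n}\ge\sqrt{e\ell(\tau)} .
$$

**Proof.** Write $\ell=\ell(\tau)$ and $\omega(v)=ve^{1-v}$, so that $\omega(v)<1$ for $v\ne1$. Suppose that for some $0<p<1$,
$$
\delta_n\le(pe\ell/n)^{n/2} \tag{7.15}
$$
for infinitely many $n$. Fix $1<\nu<1/p$. For each such large $n$, take $\lambda$ with $\operatorname{Re}\lambda=1/2$ and $\rho^2=\nu n/\ell$. By (7.11),
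$$
|\Phi(y,\tau)|=e^{\nu n/2+o(n)}. \tag{7.16}
$$

First, (7.7) with the radius $\sqrt{n/\ell}$ gives
$$
\sum_{j\le n}\rho^j|\Delta_j(y,\tau)|\le(\nu e)^{n/2}e^{O(\sqrt n)}=e^{\nu n/2+O(\sqrt n)}\,\omega(\nu)^{n/2}.
$$

For the terms with $j>n$ we use (7.6) and (7.4). By Proposition 6.2, $\sum_{j\ge n}\rho^{j+1}\|R_j\|_0\le e^{-n}$ for large $n$. Therefore
$$
\Big|\sum_{j>n}\lambda^j\Delta_j(y,\tau)\Big|\le e^{\nu n/2+O(\sqrt n)}\Big(e^{-n}+\int_0^\tau\rho^ne^{-\rho^2\ell(\theta)/2}\,\mathbf E|\mathcal K\Delta_n(\xi_\theta,\theta)|\,d\theta\Big).
$$
By (7.15), the integral over the set $\{\ell(\theta)\ge p\ell\}$ is at most
$$
\rho^ne^{-p\nu n/2}\delta_n\le\omega(p\nu)^{n/2}.
$$
On the set $\{\ell(\theta)<p\ell\}$ we use (7.7) with the radius $\rho_1=\sqrt{n/(p\ell)}>\rho$. There the integrand is at most
$$
(\rho/\rho_1)^n\exp\{(\rho_1^2-\rho^2)p\ell/2+O(\sqrt n)\}=\omega(p\nu)^{n/2}e^{O(\sqrt n)} .
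$$
Since $\omega(\nu)<1$ and $\omega(p\nu)<1$, these bounds contradict (7.16). $\square$

## 8 Proofs

### 8.1 Proof of Theorem 5.1

Fix $\tau>0$ and take $\rho^2=n/\ell(\tau)$ in (7.7). As $\ell$ is increasing,
$$
\sup_{\theta\le\tau}\|\Delta_n(\theta)\|_1\le e^{O(\sqrt n)}\big(e\ell(\tau)/n\big)^{n/2}. \tag{8.1}
$$
For $\tau=\bar\tau$ this gives (5.1), since $h-h_n=(1-\gamma)\Delta_n$ and $\partial_s=(m/\sigma)\partial_y$. As $\delta_n\le C\|\Delta_n\|_1$, Proposition 7.5 then gives
$$
\lim_{n\to\infty}\sqrt n\,\|\Delta_n\|_1^{1/n}=\sqrt{e\Lambda(0)}. \tag{8.2}
$$

To obtain (5.2), write $\mathcal K\Delta_n=\partial_y(b\Delta_n)-(b_y+k)\Delta_n$. This shows that
$$
\|P_\theta\mathcal K\Delta_n\|_1\le C\min\big(\theta^{-1}\|\Delta_n\|_0,\ \theta^{-1/2}\big).
$$
In the formula $\Delta_{n+1}=I[\mathcal K\Delta_n+R_n]$, use the first bound for $\theta\ge e^{-n^2}$ and the second for $\theta<e^{-n^2}$. With Proposition 6.2 we get
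$$
\|\Delta_{n+1}\|_1\le Cn^2\|\Delta_n\|_0+Ce^{-n^2/2}+(C/n)^n .
$$
By (8.2), the last two terms are negligible compared with the left side. So (8.2) also holds for $\|\Delta_n\|_0$, which is (5.2).

The upper bound in (5.3) follows from (8.1). If the inequality were strict, there would be $0<p<1$ such that $|\Delta_n(y,\tau)|\le(p^2e\ell(\tau)/n)^{n/2}$ for all large $n$. Since $(ev/n)^{n/2}\le e^{v/2}$ for $v>0$, this gives
$$
\rho^n|\Delta_n(y,\tau)|\le p^{n/2}e^{p\rho^2\ell(\tau)/2}.
$$
Summing over $n$, we find $|\Phi(y,\tau)|=O(e^{p\rho^2\ell(\tau)/2})$. This contradicts (7.11). $\square$

### 8.2 Proof of Theorem 5.2

The definitions give
$$
\sigma(\check\beta-\check\beta_n)=m\,\partial_y\Delta_n,\qquad \check G=m^2k,\qquad \check G_n=\check Ge^{\Delta_n}. \tag{8.3}
$$
Since $\check G>0$, the assertion on consumption follows from (5.3). The upper bound for the position follows from (8.1).

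For the lower bound, we show that the error is negligible far from the origin. Let $|y|\ge n$, and let $\lambda$ be any complex number with $\rho=n/\sqrt{8\bar\tau\ell(\bar\tau)}$. Outside an event of probability at most $2e^{-n^2/(8\bar\tau)}$, we have $|\xi_\theta|\ge n/2$ for all $\theta$. By Proposition 6.1,
$$
\mathbf E\exp\Big\{\rho^2\int_0^\tau b^2(\xi_\theta,\theta)\,d\theta\Big\}\le e^{C\rho^2n^{-6}}+2e^{\rho^2\ell(\bar\tau)-n^2/(8\bar\tau)}\le C .
$$
For large $n$ we have $|\lambda(1-\lambda)|/2\le\rho^2$, so (7.5) and (7.1) give $|\Phi(y,\tau)|\le e^{Cn}$. By Cauchy's inequality, $|\Delta_n(y,\tau)|\le(C/n)^n$ for $|y|\ge n$. Consequently
$$
\|\Delta_n\|_0\le n\|\partial_y\Delta_n\|_0+(C/n)^n .
$$
Now (5.2) and (8.3) give the lower bound. $\square$

### 8.3 Proof of Theorem 5.3

Let $X$ be the wealth under $\upsilon_n$, started from $(x,s)$ at time $t$, and let $Z_u=z(X_u,S_u,u)$. Apply Itô's formula, use (4.1), and complete the square in the position. This gives
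$$
\frac{dZ_u}{Z_u}=-\Big((1-\gamma)\check G+\gamma\check G_n+\frac{\gamma(1-\gamma)\sigma^2}2(\check\beta_n-\check\beta)^2\Big)du+\vartheta_n\,dW_u ,
$$
where $\vartheta_n=\sigma(\gamma\check\beta_n+sg+h_s)$. All the coefficients are evaluated at $(S_u,u)$.

The running utility is $c_u^\gamma=\pi_nZ_u$, with $\pi_n=\check G_n^\gamma\check G^{1-\gamma}$. By (8.3), the bracket above equals $\pi_n+D_n$, where
$$
D_n=m^2\Big(\frac{\gamma(1-\gamma)}2(\partial_y\Delta_n)^2+k\big(\gamma e^{\Delta_n}+1-\gamma-e^{\gamma\Delta_n}\big)\Big).
$$
On bounded sets, $\gamma e^v+1-\gamma-e^{\gamma v}$ lies between two positive multiples of $v^2$. Hence, at each point $(y,\theta)$,
$$
C^{-1}|\mathcal K\Delta_n|^2\le D_n\le C\|\Delta_n(\theta)\|_1^2,\qquad 0\le\pi_n+D_n\le C. \tag{8.4}
$$

The process $\vartheta_n(S_u,u)$ is a progressive functional of $W$ that grows at most linearly in $\max_{t\le v\le u}|W_v-W_t|$. By Beneš's criterion [7, Corollary 3.5.16], the stochastic exponential of such a process is a martingale. Let $\mathbf Q_n$ be the measure with this density, and let $\mathbf E_n$ be its expectation. Put $\Gamma_u=\exp\{-\int_t^u(\pi_n+D_n)\,dv\}$. Then
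$$
\frac{J(x,s,t,\upsilon_n)}{z(x,s,t)}=\mathbf E_n\Big(\int_t^T\pi_n\Gamma_u\,du+\Gamma_T\Big)=1-\mathbf E_n\int_t^TD_n\Gamma_u\,du .
$$
Since $1/C\le\Gamma_u\le1$, it suffices to prove that $n\,d_n^{1/n}\to e\Lambda(t)$, where
$$
d_n=\mathbf E_n\int_t^TD_n(S_u,u)\,du .
$$
The upper bound follows from (8.4) and (8.1).

For the lower bound, note that under $\mathbf Q_n$ the drift of $S$ is
$$
-\kappa s+\sigma\vartheta_n=g_1s+\sigma^2\Big(h_s+\frac\gamma{1-\gamma}\partial_sh_n\Big).
$$
By (B), it differs from the drift of $\eta$ by a term that is bounded uniformly in $n$. Girsanov's theorem provides a density $\zeta_n$, with $\mathbf E_n\zeta_n^2\le C$, such that $S$ has the law of $\eta^{s,t}$ under $\zeta_n\,d\mathbf Q_n$. Let $(y,\tau)$ correspond to $(s,t)$. By (6.1), (8.4) and the Cauchy–Schwarz inequality,
$$
\delta_n\le C\,\mathbf E_n\,\zeta_n\int_t^T\sqrt{D_n(S_u,u)}\,du\le C\sqrt{d_n}.
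$$
Proposition 7.5 completes the proof. $\square$

## 9 Appendix

### A.1 Proof of Proposition 3.1

We use the gradient estimate of [1]. Since $g_1<0$, we have $\sigma_1(u,t)\ge\sigma\mu(u,t)\sqrt{u-t}$. Differentiating the Gaussian density gives, for bounded $f$,
$$
|\partial_s\mathbf Ef(\eta_u^{s,t})|\le\sqrt{\frac2\pi}\,\frac{\sup|f|}{\sigma\sqrt{u-t}} .
$$
All the $h_n$ are nonnegative, so $0\le G(s,t,h_n)\le1$. The term $\sigma^2g/2+r\gamma$ does not depend on $s$. Thus the numbers $x_n=\sigma\|\partial_sh_n\|/(1-\gamma)$ satisfy
$$
x_0=0,\qquad x_{n+1}\le\sqrt{8T/\pi}\,\big(x_n^2/2+\varpi_1\big).
$$
If $\varpi_1T\le\pi/16$, induction gives $x_n\le\sqrt{2\varpi_1}$. $\square$

### A.2 Proof of Proposition 6.1

A Gaussian integration gives $I[q](y,\tau)=\int_0^\tau q_2e^{-q_3y^2}\,d\theta$, where
$$
q_2=\frac{q_0(\theta)}{\sqrt{1+2(\tau-\theta)q_1(\theta)}},\qquad
q_3=\frac{q_1(\theta)}{1+2(\tau-\theta)q_1(\theta)} .
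$$
By (6.2), $1/C\le q_2\le C$ and $\theta/C\le q_3\le C\theta$. Since $b=\partial_yI[q]/(1+I[q])$,
$$
\frac{|y|}C\int_0^\tau\theta e^{-C\theta y^2}\,d\theta\le|b(y,\tau)|\le C|y|\int_0^\tau\theta e^{-\theta y^2/C}\,d\theta .
$$
The right side is at most $C\min(|y|,|y|^{-3})$. The left side is at least $|y|\tau^2/C$ when $\tau y^2\le9$. $\square$

### A.3 Proof of Proposition 6.3

In this proof the norms $\|\cdot\|_0$ and $\|\cdot\|_1$ are taken over the strip $|\operatorname{Im}y|<2$. The norm $\|\cdot\|_1$ is submultiplicative.

Let $\tau_*\le\bar\tau$ be small. Then $a,q_0,q_1$ are holomorphic for $|\tau|\le\tau_*$, and $q_0$ has no zeros there. Since $q_1(0)=0<q_1'(0)$, on $\Sigma$ we have $\operatorname{Re}q_1\ge|\tau|/C$ and $|q_1|\le C|\tau|$. Therefore
$$
\operatorname{Re}(q_1y^2)\ge|\tau|(\operatorname{Re}y)^2/C-C|\tau| ,
$$
and so $\|q(\tau)\|_1\le C$.

For $|\arg\theta|<\pi/4$ and $0<|\theta|<\tau_*$, define
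$$
P_\theta f(y)=\frac1{\sqrt{2\pi\theta}}\int_{\mathbb R}e^{-\zeta^2/(2\theta)}f(y+\zeta)\,d\zeta .
$$
The kernel has $L^1$ norm at most $C$, and its derivative has $L^1$ norm at most $C|\theta|^{-1/2}$. So, for $f$ holomorphic in the strip,
$$
\|P_\theta f\|_1\le C\|f\|_1,\qquad \|P_\theta f\|_1\le C|\theta|^{-1/2}\|f\|_0. \tag{A.1}
$$
If $f$ is bounded and holomorphic on $\Sigma$, then
$$
I[f](\cdot,\tau)=\tau\int_0^1P_{(1-v)\tau}f(\cdot,v\tau)\,dv
$$
is holomorphic on $\Sigma$ and extends the real function $I[f]$.

In particular $\|I[q](\tau)\|_1\le C|\tau|\le1/2$ for small $\tau_*$. Thus $w=\ln(1+I[q])$ is holomorphic, $\|w(\tau)\|_1\le C|\tau|$, and $k=qe^{-w}$ has no zeros. The identities (6.4) extend to $\Sigma$ by analytic continuation.

Suppose that $w_n$ is holomorphic and $\|w_n(\tau)\|_1\le C_2|\tau|\le1$. Then $w_{n+1}$ is holomorphic, and (6.3) and (A.1) give
$$
\|w_{n+1}(\tau)\|_1\le C|\tau|+CC_2^2|\tau|^{5/2},
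$$
where $C$ does not depend on $C_2$. Choose $C_2\ge2C$ large enough to cover $w_0=-a$, and then decrease $\tau_*$. By induction, $\|w_n(\tau)\|_1\le C_2|\tau|\le1$ for all $n$.

Fix $\tau$ in the sector, and put $\phi_n(u)=\|\Delta_n(u\tau/|\tau|)\|_1$ for $0<u\le|\tau|$. In the middle expression of (6.5), apply the second bound of (A.1) to the gradient term and the first bound to the other term. We obtain
$$
\phi_{n+1}(u)\le C\int_0^u\Big(1+\frac{|\tau|}{\sqrt{u-v}}\Big)\phi_n(v)\,dv,\qquad \phi_0\le C|\tau| .
$$
Hence, for every $\varkappa>0$,
$$
\phi_n(u)\le C|\tau|\,e^{\varkappa u}\Big(\frac C\varkappa+\frac{C|\tau|}{\sqrt\varkappa}\Big)^n .
$$
Take $\varkappa=C_3(\sqrt\rho+\rho|\tau|^2)$, with $C_3$ so large that the bracket is at most $(2\rho)^{-1/2}$. Since $|R_n|\le C\phi_n^2(|\tau|)$,
$$
\rho^{n+1}|R_n|\le C\,2^{-n}\rho|\tau|^2e^{2\varkappa|\tau|}.
$$
Summation over $n$ gives the stated bound and the uniform convergence. $\square$
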